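# On the Worst-Case Limits of Constant-Parameter Sign Momentum for Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMSI-FGM obtains an $O(\sqrt T)$ regret bound on convex Lipschitz losses after discarding two ingredients of MI-FGSM: the sign operation and the $L_1$ normalization of the gradient. We ask how much of this guarantee survives if they are kept. Known counterexamples leave an error of order at most $1-\mu$, so they do not rule out tuning the momentum parameter $\mu$ to the horizon. We consider step-sizes and momentum parameters that are constant during the run, as in MI-FGSM, and otherwise arbitrary. For every step-size and every $\mu\in[0,1]$, we construct a convex piecewise affine loss in six variables on which all iterates of MI-FGSM are suboptimal by an absolute constant. Without normalization, the optimally tuned worst-case error of the best of $T$ iterates in dimension $d\ge6$ lies between $\Omega(d^{-1}T^{-1/(d-4)})$ and $O(d^2T^{-1/(7d+5)})$. For these methods, the sign alone causes a curse of dimensionality, and adding normalization destroys worst-case convergence.

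## Introduction

Gradient-based attacks search an $L_\infty$ ball for an input that a classifier gets wrong (Goodfellow, Shlens, and Szegedy 2015). A standard choice is MI-FGSM (Dong et al. 2018), which normalizes each gradient, accumulates it with a constant momentum parameter $\mu$, and moves along the sign of the result.

Long et al. (2024) observe that the interplay of clipping, sign, momentum, step-size and normalization obstructs a convergence analysis of MI-FGSM. They replace it by AdaMSI-FGM, a heavy-ball method with coordinate-wise step-sizes, and give an $O(\sqrt T)$ regret bound for nonsmooth convex losses. Their case for the replacement rests on a counterexample to sign descent without momentum (Karimireddy et al. 2019).

That counterexample has since been extended to every fixed $\mu<1$ (Parshakova et al. 2026; Lai, Lin, and Zhang 2026). However, the resulting error vanishes as $\mu\to1$, and unnormalized sign momentum converges asymptotically when $1-\mu$ shrinks with the step-size (Xiao, Hu, and Toh 2023; Lai, Lin, and Zhang 2026). Two questions remain. (1) Can the guarantee of Long et al. be extended to MI-FGSM itself by tuning its parameters to the horizon? (2) If not, what is the best guarantee that keeps the sign?

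We answer both for convex Lipschitz losses, a constant step-size $\alpha>0$ and a constant $\mu\in[0,1]$. The parameters may depend on $T$ and $d$, and each hard loss is chosen after them. Our contributions are as follows:

- In every dimension $d\ge6$, the worst-case error of MI-FGSM stays above an absolute constant forever, whatever $\alpha$ and $\mu$ are. Its worst-case regret is therefore linear.
- Without normalization, for $d\ge6$ and $\alpha\le1$ on the unit ball, the error floor is $\Omega(d^{-1}\max\{\alpha,1-\mu\}^{1/(d-4)})$. Earlier constructions give order $1-\mu$. No tuning achieves a polynomial rate with a dimension-free exponent.
- Suitable constant parameters give the unnormalized method a best-iterate error $O(d^2T^{-1/(7d+5)})$. Its optimal exponent is thus $\Theta(1/d)$.

## Related Work

As in Long et al. (2024), an attack solves

$$\min f(x)\quad\text{s.t.}\quad x\in\chi=\{x\in\mathbb R^d:\|x-x_0\|_\infty\le\epsilon\}.\tag{1}$$

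**Preliminaries.** We write $g_t$ for a subgradient of $f$ at $x_t$ and set $\operatorname{sign}(0)=0$. Lipschitz constants refer to the $L_\infty$ norm, so they bound $\|g_t\|_1$. By rescaling we take $x_0=0$, $\epsilon=1$ and Lipschitz constant $1$. For a $G$-Lipschitz loss and general $\epsilon$, replace $\alpha$ by $\alpha/\epsilon$ and multiply all errors by $\epsilon G$. Define

$$\mathrm{Err}_T=\min_{0\le t\le T}f(x_t)-\min_\chi f,\qquad \mathrm{Err}_\infty=\inf_T\mathrm{Err}_T,\qquad \kappa=\max\{\min(\alpha,1),\,1-\mu\}.$$

A lower bound on $\mathrm{Err}_T$ also bounds the last-iterate error and the average regret from below.

### Sign-Based Methods with Momentum

Both methods that we study start from $m_{-1}=0$ and use $x_{t+1}=\mathrm{Clip}_\chi\{x_t-\alpha\operatorname{sign}(m_t)\}$. They differ only in the normalization:

$$m_t=\mu m_{t-1}+g_t/\|g_t\|_1,\tag{MI-FGSM}$$

$$m_t=\mu m_{t-1}+g_t.\tag{Signum}$$

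The second is the clipped form of the method of Bernstein et al. (2018). For comparison, Corollary 1 of Long et al. (2024) gives AdaMSI-FGM an error $O(\sqrt{d/T}+d/T)$, because $\sum_i(\sum_{t=1}^Tg_{t,i}^2)^{1/2}\le\sqrt{dT}$. Tao et al. (2026) also obtain an $O(1/\sqrt T)$ rate by removing the sign.

### Counterexamples and Convergence Guarantees

The closest lower bounds are those of Parshakova et al. (2026) and Lai, Lin, and Zhang (2026). They cover more general step-size rules than we do. Both use a two-dimensional valley whose slope is $O(1-\mu)$, and neither treats normalization. The convergence theorems of Xiao, Hu, and Toh (2023) and Lai, Lin, and Zhang (2026) for the unmodified update are asymptotic. We borrow their Lyapunov function, which is the loss plus a multiple of the momentum norm.

Cycles are an established way to refute convergence of momentum methods (Lessard, Recht, and Packard 2016; Goujaud, Taylor, and Dieuleveut 2025). Nested time scales give slow rates for fictitious play (Daskalakis and Pan 2014; Wang 2025; Abernethy, Lazarsfeld, and Wibisono 2026). Those results concern a different dynamic and do not imply ours. Our starting phase resembles the setup action of Wang (2025), and our upper bound adapts the induction of Robinson (1951).

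## Methodology

We design a periodic trajectory first and then fit a convex loss to it. Throughout this section steps have unit length.

A *cycle* is a periodic sequence $(X_t,M_t)_{t\in\mathbb Z}$ in which $M_t$ has no zero entry and $X_{t+1}=X_t-\operatorname{sign}(M_t)$. Its *force* is $F_t=M_t-\mu M_{t-1}$. Our cycles are made of triangular waves $\tau_r$, defined for an integer $r\ge1$ by

$$\tau_r(t)=t\quad(|t|\le r),\qquad\tau_r(t+2r)=-\tau_r(t).$$

We write $\sum'$ for a sum over $-r\le t\le r$ with the two end terms halved. A single linear equation decides whether a force sustains such a wave.

**Lemma 1.** *Let $(1-\mu)r\le1/400$. Suppose that a scalar sequence satisfies $F_{t+2r}=-F_t$, that $|F_t-t/r|\le1/8$ for $|t|\le r$, and that*

$$\textstyle\sum'\mu^{-t}F_t=0.\tag{2}$$

*Then there is a cycle $(\tau_r(t),M_t)$ with force $F_t$, with $M_{t+2r}=-M_t$, and with*

$$M_t\le-\tfrac14\left(r-|t+\tfrac12|\right)\qquad(-r\le t<r).\tag{3}$$

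A *base cycle of radius $R$* has period $4R$, coordinates $(u,y_1,y_2)$ with $u$ possibly empty, and the following properties.

- Each coordinate of $u$ follows a wave $\tau_r$ with $r\mid R$. The coordinate $y_1$ follows a cycle given by Lemma 1 with $r=R$, and $y_2$ follows the same cycle advanced by $R$ steps.
- $\|F_t\|_\infty\le9/8$.
- There are a differentiable strictly convex $\Phi$ and weights $\lambda_t\in[8/9,1]$ with $\Phi(0)=0$, $\Phi(X_t)\ge R/8$ and $\nabla\Phi(X_t)=\lambda_tF_t$.

When $\mu<1$, the oscillation loses energy and must be driven. We use two different sources.

### Driving a Cycle by Normalization

Normalization multiplies each gradient by its own positive factor. We exploit this with

$$\Phi=\frac{y_1^2+y_2^2}{2R},\qquad F_t=w_t\nabla\Phi(X_t),\qquad w_t=1+p\cdot\mathbf 1\{0<(t\bmod R)<R/2\}.\tag{4}$$

Gradients count more while $\Phi$ decreases than while it increases, and a suitable $p$ offsets the loss of energy. An extra coordinate will make the normalization produce exactly these factors.

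### Driving a Cycle by a Chain of Oscillators

Without normalization, we draw energy from the discretization error of a fast coordinate and pass it to slower ones. Take radii $1=r_0<\dots<r_k=R$ and put $\omega_j=\pi/(2r_j)$. Let $u_j$ follow $\tau_{r_j}$ for $0\le j<k$, and set

$$\Phi=\sum_{j<k}\frac{u_j^2}{2r_j}+\frac{y_1^2+y_2^2}{2R}+\sum_{j<k}\frac{p_j}{\omega_j}\sin(\omega_ju_j)\,c_j.\tag{5}$$

Here $c_j=\cos(\omega_ju_{j+1})$ for $j<k-1$, and $c_{k-1}=\cos(\omega_{k-1}y_1)+\cos(\omega_{k-1}y_2)$. Each coupling term brakes the faster coordinate and pushes the slower one. If successive radii differ by a factor $n$, convexity permits $p_j$ of order $1/n$. The radius $R=n^k$ is exponential in the length of the chain.

### Turning a Cycle into a Trap

A cycle around the minimizer only gives an error proportional to its amplitude. We therefore add a descent direction that the signs do not detect.

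A *trap of radius $R$ and size $\Gamma$* consists of a cycle, weights $\lambda_t>0$, a maximum $\Psi$ of finitely many affine functions, and a vector $e$ with $\|e\|_\infty=1$, such that:

- **(T1)** $\|X_t\|_\infty\le R$, $\|F_t\|_1\le\Gamma$, and no coordinate of $M_t$ keeps its sign for more than $2R$ consecutive times.
- **(T2)** $\Psi$ is $\Gamma$-Lipschitz, and near each $X_t$ it is affine with gradient $\lambda_tF_t$.
- **(T3)** $\Psi(X_t)\ge R/8$, and $\Psi(\rho e)\le-\rho(1-\mu)R/9$ for all $\rho\ge0$.

We obtain a trap by splitting each $y_i$ into two coordinates with equal positions and unequal momenta. Since $y_1$ and $y_2$ never turn together, one pair can always carry the imbalance without changing a sign.

**Lemma 2.** *If $\kappa R\le1/400$, a base cycle of radius $R$ in $\mathbb R^q$ yields a trap of radius $R$ and size $2q$ in $\mathbb R^{q+2}$, with the same weights.*

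## Convergence Analysis

**Assumption 1.** The loss $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. The parameters $\alpha>0$ and $\mu\in[0,1]$ are constant during the run.

An *instance* is a piecewise affine loss that satisfies Assumption 1 and has a nonzero gradient at every iterate. Our lower bounds thus do not depend on a choice of subgradients. Adding unused coordinates carries an instance to any higher dimension. All proofs are in the appendix.

The first lemma handles large $\kappa$. It is essentially the known example of Karimireddy et al. (2019) and Parshakova et al. (2026).

**Lemma 3.** *For $d\ge2$, each of the two methods has an instance with $\mathrm{Err}_\infty\ge\kappa/6$.*

**Lemma 4.** *If $R\ge3$ is odd and $\kappa R\le1/400$, there is a trap of radius $R$ and size $16$ in $\mathbb R^5$ with $\|F_t\|_1=16$ for all $t$.*

**Lemma 5.** *Let $k\ge1$ and $1=r_0<\dots<r_k=R$, where each ratio $r_{j+1}/r_j$ is a multiple of $4$ and at most $n$. If $\kappa Rn\le1/400$, there is a trap of radius $R$ and size $2(k+2)$ in $\mathbb R^{k+4}$ with $\lambda_t\equiv1$.*

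**Lemma 6.** *Let $\kappa R\le1/400$, and take a trap of radius $R$ and size $\Gamma$ in $\mathbb R^q$. If $\|F_t\|_1\equiv\Gamma$, then MI-FGSM has an instance in dimension $q+1$ with $\mathrm{Err}_\infty\ge\kappa R/(180\Gamma)$. If $\lambda_t\equiv1$, the same holds for Signum.*

**Theorem 1.** *For every $d\ge6$, $\alpha>0$ and $\mu\in[0,1]$, MI-FGSM has an instance with $\mathrm{Err}_\infty\ge10^{-7}$.*

**Theorem 2.** *For every $d\ge6$, $\alpha>0$ and $\mu\in[0,1]$, Signum has an instance with*

$$\mathrm{Err}_\infty\ge10^{-7}d^{-1}\kappa^{1/(d-4)}.$$

**Theorem 3.** *For every $d,T\ge1$ there are constants $\alpha$ and $\mu$, depending only on $d$ and $T$, such that Signum satisfies*

$$\mathrm{Err}_T\le400\,d^2\,T^{-1/(7d+5)}$$

*for every loss satisfying Assumption 1 and every choice of subgradients.*

**Corollary 1.** *Let $d\ge6$, $T\ge1$ and $c_0=5\cdot10^{-8}$. Under Assumption 1, MI-FGSM has $\inf_{\alpha,\mu}\sup_f\mathrm{Err}_T\ge10^{-7}$, and Signum has*

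$$c_0\,d^{-1}T^{-1/(d-4)}\le\inf_{\alpha,\mu}\sup_f\mathrm{Err}_T\le400\,d^2\,T^{-1/(7d+5)}.$$

These bounds have several consequences.

- The $O(\sqrt T)$ regret of AdaMSI-FGM cannot be extended to MI-FGSM, even in the weakened form $o(T)$. This includes the default choice $\mu=1$, $\alpha=\epsilon/T$.
- Normalization is a separate obstacle from the sign. Deleting it restores convergence in every fixed dimension.
- To guarantee accuracy $\eta$, Signum needs at least $(c_0/(d\eta))^{d-4}$ iterations, which is comparable to grid search. At $\eta=c_0/(2d)$ this is $2^{d-4}$, whereas the bound for AdaMSI-FGM is $O(d^3)$.
- Each hard loss is a maximum of affine functions, so it is the targeted margin loss of a linear classifier. After a shift of the target logit, the ball contains an input assigned to the target class, but no iterate is assigned to it.

## Discussion

The results are worst-case statements about the iterates, and we have not optimized the numerical constants. They do not address averaged iterates, smooth losses, time-varying parameters or empirical transferability. The optimal exponent of Signum is determined up to a factor that tends to $7$ as $d$ grows. Its exact value remains open.

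## Conclusion

With constant parameters on nonsmooth convex losses, tuning cannot give MI-FGSM the guarantee of AdaMSI-FGM. From dimension six on, MI-FGSM has a constant worst-case error, and its unnormalized version has optimal exponent $\Theta(1/d)$.

## Appendix

For $\mu\ge1/2$, put $\gamma=-\ln\mu\le2(1-\mu)$. We use two elementary facts. If $(1-\mu)r\le1/400$, then $|\mu^j-1|\le1/9$ for $|j|\le r$. Also, by symmetry and $\sum'|t|/r=r$,

$$0\le\textstyle\sum'\mu^{-t}t/r=\sum'\sinh(\gamma t)\,t/r\le r\sinh(\gamma r).\tag{6}$$

### Proof of Lemma 1

For $|t|\le r$, define

$$M_t=\tfrac12\mu^{t+r}F_{-r}+\sum_{s=-r+1}^t\mu^{t-s}F_s.$$

Equation 2 gives $M_r=F_r/2=-M_{-r}$. Hence $M$ extends by $M_{t+2r}=-M_t$, and $M_t-\mu M_{t-1}=F_t$ for all $t$. For $0\le t<r$, Equation 2 also gives

$$M_t=-\sum_{s=t+1}^{r-1}\mu^{t-s}F_s-\tfrac12\mu^{t-r}F_r.$$

Use the first formula for $t<0$ and the second for $t\ge0$. In both cases there are $N=r-|t+\frac12|$ terms, counting the end term as one half, and

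$$|\mu^{t-s}F_s-s/r|\le\tfrac19\cdot\tfrac98+\tfrac18=\tfrac14.$$

The mean of $s/r$ over these terms is at most $-1/2$ in the first case and at least $1/2$ in the second. Thus $M_t\le-N/4$, which is (3). In particular, $-\operatorname{sign}M_t=\tau_r(t+1)-\tau_r(t)$. ∎

### Proof of Lemma 2

Let $M^i_t$ and $F^i_t$ be the momentum and force of $y_i$. Define

$$b^1_t=\tfrac1{16}\left(R-|t+\tfrac12|\right)\qquad(-R\le t<R),$$

extend it with period $2R$, and put $b^2_t=b^1_{t+R}$. Then $b^1_t+b^2_t=R/16$, and (3) gives $0<b^i_t\le|M^i_t|/4$.

Replace $y_i$ by two coordinates $y_i^\pm$ that both follow $y_i$, with momenta $M^i_t/2\pm b^i_t$. These have the sign of $M^i_t$, so we again have a cycle. The new forces are $F^i_t/2\pm h^i_t$, where

$$h^i_t=b^i_t-\mu b^i_{t-1},\qquad|h^i_t|\le\tfrac18,\qquad h^1_t+h^2_t=(1-\mu)R/16.$$

Each pair contributes $\max(|F^i_t|,2|h^i_t|)\le9/8$ to the $L_1$ norm of the force. This proves (T1).

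For $x\in\mathbb R^{q+2}$, let $\bar x\in\mathbb R^q$ be obtained by averaging each pair. With $X_t$ the base cycle, define

$$\ell_t(x)=\Phi(X_t)+\langle\nabla\Phi(X_t),\bar x-X_t\rangle+\lambda_t\sum_{i=1}^2h^i_t(y_i^+-y_i^-),\qquad\Psi=\max_{0\le t<4R}\ell_t.\tag{7}$$

The gradient of $\ell_t$ is $\lambda_t$ times the new force. During one period, $(y_1,y_2)$ visits $4R$ distinct points of $|y_1|+|y_2|=R$. The last sum in (7) vanishes on the cycle. By strict convexity, $\ell_t$ is therefore the unique largest piece at time $t$, with value $\Phi(X_t)\ge R/8$. This proves (T2) and the first part of (T3).

Let $e$ have entries $y_i^\pm=\mp1$ and zeros elsewhere. Then

$$\ell_t(\rho e)\le\Phi(0)-2\rho\lambda_t(1-\mu)R/16\le-\rho(1-\mu)R/9.\qquad∎$$

### Proof of Lemma 3

Let $\beta=\min(\alpha,1)$. Every coordinate of every iterate lies in $\{-1,0,1\}+\alpha\mathbb Z$. This set has at most two points in $(0,\beta)$, so some $a\in(0,\beta)$ is at distance at least $\beta/6$ from it. The loss $|x^{(1)}-a|$ gives $\mathrm{Err}_\infty\ge\beta/6$.

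It remains to treat $\alpha\le1$ and $\mu<1$. Put $c=(1-\mu)/3$ and

$$f(x)=\tfrac12|x^{(1)}-x^{(2)}-\alpha|+\tfrac c2(x^{(1)}+x^{(2)}).$$

Both gradients have norm $1$, so the two methods coincide. Let $A_t=\sum_{j=0}^t(-\mu)^j$ and $S_t=\sum_{j=0}^t\mu^j$. Pairing consecutive terms gives $A_t\ge\frac{1-\mu}{1+\mu}S_t>cS_t$. By induction,

$$2m_t=(-1)^tA_t\,(-1,1)+cS_t\,(1,1),$$

and the iterates alternate between $(0,0)$ and $(\alpha,-\alpha)$. The loss is $\alpha/2$ at both points, while $f(-1,-1)=\alpha/2-c$. ∎

### Proof of Lemma 4

**The base cycle.** Use (4). Since $w_t$ has period $R$, the force on $y_2$ is the force on $y_1$ advanced by $R$ steps. Equation 2 for $y_1$ reads

$${\textstyle\sum'}\mu^{-t}\frac tR+p\sum_{t=1}^N\frac{t\mu^{-t}-(R-t)\mu^{R-t}}R=0,\qquad N=\frac{R-1}2\ge\frac R3.$$

At $\mu=1$ the second sum equals $-N^2/R\le-N/3$. The powers of $\mu$ change each term by at most $1/9$, so the sum is at most $-2N/9\le-2R/27$. By (6) and $\gamma R\le1/200$, the equation has a solution with $0\le p\le13.5\sinh(\gamma R)\le1/8$.

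Lemma 1 now applies. Also $\Phi(X_t)\ge R/4$, because $|y_1|+|y_2|=R$. We have a base cycle with $\lambda_t=1/w_t$, and Lemma 2 gives a trap in $\mathbb R^4$.

**Making the norm constant.** The force of this trap has $L_1$ norm $N_t=n_t+n_{t+R}\le9/4$, where $n_t=\max(|F^1_t|,2|h^1_t|)$ has period $2R$. Thus $N_t$ has period $R$.

Over $2R$ steps, the total variation of $|F^1_t|=w_t|\tau_R(t)|/R$ is at most $\frac98\cdot2+4p\le\frac{11}4$. That of $h^1_t=(b^1_t-b^1_{t-1})+(1-\mu)b^1_{t-1}$ is at most $\frac14+\frac{(1-\mu)R}8\le\frac12$. So $N_t$ has variation at most $4$ over one period. Define

$$a_t=\frac1{1+\mu^R}\sum_{j=0}^{R-1}(-\mu)^jN_{t-j},\qquad A_t=\frac{16}{1+\mu}-a_t.$$

Since $R$ is odd, $a_t+\mu a_{t-1}=N_t$. The partial sums of $(-\mu)^j$ lie in $[0,1]$, so summation by parts gives $|a_t|\le9/4+4<7$. Hence $A_t>0$.

Add a coordinate $\xi$ with position $(-1)^t/2$ and momentum $(-1)^tA_t$. It forms a cycle with force $(-1)^t(16-N_t)$, so the total force has norm exactly $16$. Add to $\ell_t$ in (7) the term

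$$\lambda_t(16-N_t)\left((-1)^t\xi-\tfrac12\right).$$

This term supplies the required gradient and vanishes at time $t$. It is nonpositive at all points of the cycle and at $\xi=0$. Extending $e$ by a zero, we retain (T1)–(T3) with $\Gamma=16$. ∎

### Proof of Lemma 5

**The forces.** Use (5) with $F_t=\nabla\Phi(X_t)$. Write $u_k=y_1$. Let $\nu_j\in\{1,2\}$ be the number of cosines in $c_j$, and omit terms containing $p_{-1}$ or $p_k$.

Along the path, $\sin(\omega_ju_j)=\sin(\omega_jt)$. Every cosine in $c_j$ equals $\cos(\omega_jt)$, because $\tau_r(t)\equiv\pm t\pmod{2r}$ and $4r_j$ divides $r_{j+1}$. The force on $u_j$ is therefore

$$F^j_t=\frac{u_j}{r_j}+\nu_jp_j\cos(\omega_ju_j)\cos(\omega_jt)-p_{j-1}\sin(\omega_{j-1}t)\sin(\omega_{j-1}u_j),\qquad u_j=\tau_{r_j}(t).$$

It satisfies $F^j_{t+2r_j}=-F^j_t$, and the force on $y_2$ is $F^k_{t+R}$. For $|t|\le r_j$,

$$F^j_t=t/r_j+\nu_jp_j\cos^2(\omega_jt)-p_{j-1}\sin^2(\omega_{j-1}t).\tag{8}$$

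**The coefficients.** For $j=k,k-1,\dots,1$ in turn, choose $p_{j-1}$ so that $F^j$ satisfies (2) with $r=r_j$. Both squared trigonometric functions in (8) are even and have $\sum'$ equal to $r_j$. Hence

$$\textstyle\sum'\mu^{-t}\sin^2(\omega_{j-1}t)\ge r_j,\qquad\sum'\mu^{-t}\cos^2(\omega_jt)\le r_j\cosh(\gamma r_j).$$

Together with (6), this gives

$$0\le p_{j-1}\le e^{\gamma r_j}(\gamma r_j+\nu_jp_j).$$

Only $\nu_{k-1}$ equals $2$, and $\sum_jr_j\le4R/3$. Since $\gamma R\le1/(200n)$, all coefficients satisfy

$$0\le p_j\le2e^{4\gamma R/3}\cdot\frac{4\gamma R}3\le\frac1{60n}.$$

So Lemma 1 applies to $u_1,\dots,u_k$, and $\|F_t\|_\infty\le9/8$.

The fastest coordinate does not need (2). Its forces at times $0$ and $1$ are $P=\nu_0p_0<\mu$ and $1$. They are produced by

$$M_0=\frac{P-\mu}{1+\mu^2}<0,\qquad M_1=\frac{1+\mu P}{1+\mu^2}>0,\qquad M_{t+2}=-M_t,$$

and these signs generate $\tau_1$.

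**Convexity.** The Hessian of $\omega^{-1}\sin(\omega u)\cos(\omega y)$ has eigenvalues $-\omega\sin(\omega(u\pm y))\ge-\omega$. A coordinate of radius $r_j$ occurs in at most two such terms with frequency $\omega_j$, and in at most one with frequency $\omega_{j-1}\le n\omega_j$. Thus $\nabla^2\Phi$ dominates the diagonal matrix with entries

$$\frac1{r_j}\left(1-\frac\pi2\cdot\frac{2+n}{60n}\right)>0.$$

Finally, $\Phi(0)=0$ and $\Phi(X_t)\ge R/4-\sum_{j<k}2p_j/\omega_j\ge R/8$. We have a base cycle in $\mathbb R^{k+2}$ with $\lambda_t\equiv1$, and Lemma 2 completes the proof. ∎

### Proof of Lemma 6

We add a coordinate $z$ that brings the method from zero momentum onto the cycle.

When a coordinate of $M_t$ changes sign, its new magnitude is at most that of the corresponding force. Hence (T1) gives $\|M_{-1}\|_1\le2R\Gamma$. Put

$$L=20R,\qquad S=\sum_{j=0}^{L-1}\mu^j\ge19R,\qquad a=M_{-1}/S,$$

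so that $\|a\|_1\le\Gamma/5$. Let $\theta=1$ for Signum and $\theta=8\Gamma/(\Gamma-\|a\|_1)\le10$ for MI-FGSM. Define

$$\ell(x,z)=\Psi(X_0)+\theta\langle a,x-X_0\rangle+8\Gamma(z-\tfrac12),\qquad\hat f(x,z)=\max\{\Psi(x),\ell(x,z)\}.$$

Since $\theta\|a\|_1\le2\Gamma$, the function $\hat f$ is $10\Gamma$-Lipschitz. Whenever $\|x-X_0\|_\infty\le|z|$, the first two terms of $\ell$ sum to within $3\Gamma|z|$ of $\Psi(x)$. At such points,

$$\ell>\Psi\ \text{ if }z\ge1,\qquad\ell<\Psi\ \text{ if }z\le0.\tag{9}$$

Let $Z=(X_0+L\operatorname{sign}M_{-1},\,L)$ and take the loss $f(\cdot)=\alpha\hat f(Z+\cdot/\alpha)/(10\Gamma)$. In the variables of $\hat f$, the method takes unit steps from $Z$ in a box of radius $1/\alpha\ge400R$.

Put $\sigma=1/(10\Gamma)$ for Signum and $\sigma=1/\Gamma$ for MI-FGSM. When $\ell$ is the unique largest piece, the $x$-momentum receives $\sigma a$. For MI-FGSM this holds because $\|\nabla\ell\|_1=\theta\Gamma$. When $x=X_t$ and $\Psi>\ell$, it receives $\sigma F_t$, by the hypothesis on the trap.

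By (9) and induction, the iterate at time $t\le L$ is

$$\big(X_0+(L-t)\operatorname{sign}M_{-1},\ L-t\big),$$

and the $x$-momentum at time $L-1$ is $\sigma M_{-1}$. The $z$-momentum stays positive forever, since $\mu>0$. For $t\ge L$ we then obtain, again by induction,

$$x=X_{t-L},\qquad z=\max(L-t,\,L-1/\alpha).$$

Indeed, $\|X_{t-L}-X_0\|_\infty\le\min(t-L,2R)\le|z|$, so (9) applies. The $x$-coordinates stay within $22R$ of their starting values and are never clipped.

On the cycle, $\hat f\ge R/8$. Before it, $z\ge1$ and $\ell\ge\Psi(X_0)-2\Gamma z+4\Gamma z\ge R/8$.

The point $(e/(2\alpha),\,L-1/\alpha)$ lies in the box and satisfies $\|x-X_0\|_\infty\le|z|$. By (9) and (T3), its value is at most $-(1-\mu)R/(18\alpha)$. Therefore

$$\mathrm{Err}_\infty\ge\frac1{10\Gamma}\left(\frac{\alpha R}8+\frac{(1-\mu)R}{18}\right)\ge\frac{\kappa R}{180\Gamma}.\qquad∎$$

### Proof of Theorem 1

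If $\kappa>1/1200$, use Lemma 3. Otherwise, let $R$ be the largest odd integer with $\kappa R\le1/400$. Then $R\ge3$ and $\kappa R>1/800$. Lemmas 4 and 6 give an instance in dimension six with error at least $1/(800\cdot180\cdot16)>10^{-7}$. ∎

### Proof of Theorem 2

Let $n\ge1$ be the smallest power of $4$ with $n^{d-4}\ge1/\kappa$. Then $1/n\ge\kappa^{1/(d-4)}/4$. If $\kappa n>1/1600$, Lemma 3 gives error at least $1/(9600n)$, which suffices.

Otherwise, let $R$ be the largest power of $4$ with $\kappa Rn\le1/400$. Then

$$4\le R\le n^{d-5},\qquad\kappa R>\frac1{1600n}.$$

Let $k\le d-5$ be the least integer with $n^k\ge R$, and put $r_j=\min(n^j,R)$. Lemmas 5 and 6 give an instance in dimension $k+5\le d$ with error at least

$$\frac{\kappa R}{360d}\ge\frac{\kappa^{1/(d-4)}}{360\cdot1600\cdot4\,d}\ge10^{-7}d^{-1}\kappa^{1/(d-4)}.\qquad∎$$

### Proof of Theorem 3

Let $n=\lfloor T^{1/(7d+5)}\rfloor$. Since $\mathrm{Err}_T\le1$, we may assume $n\ge2$. Set

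$$L_k=n^{7k},\qquad W=n^3L_d,\qquad D=nW,\qquad\mu=1-1/W,\qquad\alpha=1/D.$$

Replace $f$ by $Df(\cdot/D)$. The method then takes unit steps on $\mathbb Z^d\cap[-D,D]^d$. We have $\|m_t\|_1\le W$, and hence $\|m_t-m_{t-1}\|_1\le2$. Define

$$v_t=x_t-x_{t+1},\qquad K_t=\langle m_t,v_t\rangle\ge0,\qquad Q_t=f(x_t)+K_t+\frac1W\sum_{s=0}^{t-1}K_s.$$

The subgradient inequality at $x_t$ gives

$$Q_t-Q_{t-1}=f(x_t)-f(x_{t-1})+K_t-\mu K_{t-1}\le\langle m_t,v_t-v_{t-1}\rangle.\tag{10}$$

Call a coordinate *steady* on a time interval if its momentum has one nonzero sign throughout. A steady coordinate changes velocity at most once, by stopping at the boundary. So it contributes at most $0$ to the right side of (10). A coordinate that is unsteady on $\{t-1,t\}$ has $|m_{t,i}|\le|g_{t,i}|$. Consequently $Q_t-Q_{t-1}\le2$.

Write $m^I$ for the restriction of $m$ to a set $I$ of coordinates. If all coordinates in $I$ are unsteady on an interval of length $h$, then bounding each by its total variation gives

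$$\|m_t^I\|_1\le2h\quad\text{throughout the interval}.\tag{11}$$

**Lemma 7.** *Let $0\le k\le d$. On any window of length $L_k$ with at most $k$ unsteady coordinates, $Q$ increases by at most $(20dk/n)L_k$.*

*Proof.* If all coordinates are steady, $Q$ does not increase. This covers $k=0$. For the inductive step, let $I\neq\emptyset$ be the set of unsteady coordinates and $J$ its complement. Put

$$L=L_k,\qquad L'=L/n^7,\qquad\Lambda=L/n^3,\qquad H=L/n,\qquad p=20d(k-1)/n.$$

By (11), $\|m^I_t\|_1\le2L$ on the window. Call $t$ *quiet* if $\|m_t^I\|_1\le2L'$. Again by (11), a subwindow of length $L'$ that starts at a time that is not quiet has at most $k-1$ unsteady coordinates. By induction, $Q$ increases by at most $ph+2L'$ on any interval of length $h$ that has no quiet time before its right end.

The times of the window split into at most $d$ blocks on which $v_t^J$ is a constant $v^J$. Fix a block $[a,b]$. Mark its first quiet time, and then repeatedly mark the first quiet time at least $\Lambda/n$ after the previous mark. The marks cut the block into segments. Write $\Delta$ for the increment over a segment and $h$ for its length. Every segment, including the at most two end segments, satisfies

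$$\Delta Q\le ph+4\Lambda/n.\tag{12}$$

Let $\varphi$ be the greatest convex function on the real interval $[a,b]$ with $\varphi(t)\le f(x_t)$ at integers, and put $P_t=f(x_t)-\varphi(t)\ge0$. The right derivative $\varphi'$ lies in $[-1,1]$, and we extend it by $-1$ to the left of $a$. Then

$$\psi(u)=\varphi'(u)-\varphi'(u-2H)\ge0,\qquad\int_a^b\psi\le4H.$$

Consider consecutive marks $s<s'$, so that $h=s'-s\ge\Lambda/n=n^3L'$. Let $\bar g$ be the mean of $g_{s+1},\dots,g_{s'}$, and put $c=-\langle\bar g^J,v^J\rangle\in[-1,1]$. The momentum recursion gives

$$\|\bar g^I\|_1\le4L'/h+2L/W\le6/n^3.$$

For $t\in\{s,s'\}$, $s<r\le s'$ and an integer $u\in[a,b]$, convexity and the Lipschitz bound give

$$f(x_u)\ge f(x_t)+\langle g_r,x_u-x_t\rangle-2h.$$

Average over $r$ and use $x_u^J-x_t^J=-(u-t)v^J$. The result is an affine minorant, so

$$\varphi(u)\ge f(x_t)+c(u-t)-6\Lambda-2h\qquad(u\in[a,b]).\tag{13}$$

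Taking $u=t$ shows that $P_s,P_{s'}\le6\Lambda+2h$.

Next, sum the equality in (10) over the segment. In the terms $K_t-\mu K_{t-1}$, the coordinates in $J$ contribute $-ch$. Those in $I$ contribute at most $2L'+2Lh/W\le4h/n^3$. Hence

$$\Delta Q\le\Delta P+\Delta\varphi-ch+h/n.$$

Suppose that $h\le n\Lambda$. Then $c\ge\varphi'(s-H)-5/n$. This follows from (13) with $t=s$ and $u=s-H$ when $s-H\ge a$, and from $c\ge-1$ otherwise. Since $h\le H$, we obtain

$$\Delta Q\le\Delta P+\int_s^{s'}\psi+6h/n.\tag{14}$$

Put $\tilde P=\min(P,8\Lambda)$. We claim that every segment between consecutive marks satisfies

$$\Delta Q\le\Delta\tilde P+\int_s^{s'}\psi+(p+12/n)h.\tag{15}$$

There are three cases.

- If $h\le\Lambda$, then $\tilde P=P$ at both ends, and (14) applies.
- If $\Lambda<h\le n\Lambda$, use (12) when $\Delta\tilde P\ge0$. Otherwise $\Delta P\le\Delta\tilde P$, and we use (14).
- If $h>n\Lambda$, then $\Delta\tilde P\ge-8\Lambda\ge-8h/n$, and (12) applies.

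Sum (15), and use (12) for the end segments. Including one step to the next block, the increase of $Q$ is at most

$$(p+12/n)(b-a)+8\Lambda+4H+8\Lambda/n+2\le(p+12/n)(b-a)+8L/n.$$

Summing over at most $d$ blocks gives $(p+(12+8d)/n)L\le(20dk/n)L$. ∎

To finish the proof of the theorem, let $T_0=nD=n^{7d+5}\le T$. This is a multiple of $L_d$, so Lemma 7 with $k=d$ gives $Q_{T_0}-Q_0\le20d^2T_0/n$. Since $f(x_0)-f(x_{T_0})\le D$ and $K_0\le1$,

$$\frac1W\sum_{t<T_0}K_t\le(20d^2+2)\frac{T_0}n.$$

Hence some $t\in[W,T_0)$ has $K_t/W\le(40d^2+4)/n$.

Let $x^*$ minimize the rescaled loss on the box, and let $E=\min_{r\le t}f(x_r)-f(x^*)$. A coordinate blocked by clipping contributes nonpositively to $\langle m_t,x_t-x^*\rangle$. Therefore

$$2DK_t\ge\langle m_t,x_t-x^*\rangle\ge\sum_{r=0}^t\mu^{t-r}\big(E-(t-r)\big)\ge\frac{EW}2-W^2.$$

In the original units,

$$\mathrm{Err}_T\le\frac ED\le\frac{4K_t}W+\frac{2W}D\le\frac{160d^2+18}n\le400\,d^2\,T^{-1/(7d+5)}.\qquad∎$$

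### Proof of Corollary 1

The statement for MI-FGSM is Theorem 1, and the upper bound for Signum is Theorem 3. For the remaining lower bound, if $\alpha T\le1/2$, the loss $f(x)=x^{(1)}$ gives $\mathrm{Err}_T\ge1/2$. Otherwise $\kappa\ge1/(2T)$, and Theorem 2 applies. ∎
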